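\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}

\title[A short proof of a transportation inequality]{A short proof of the transportation inequality under uniform metric for a stochastic heat equation with bounded multiplicative colored noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Shang and Wang proved Talagrand's $T_2$ inequality, in the uniform metric on $[0,T]\times[0,1]^d$, for the Dirichlet stochastic heat equation with time-white and space-colored noise. They assume Lipschitz coefficients, a bounded diffusion coefficient and the reinforced Dalang condition. We give a short proof under the same assumptions. The second moment of the supremum of the stochastic convolution is estimated directly, by It\^o's formula and the resolvent identity. This makes the equation a contraction, and the inequality follows from the stability of its fixed point. The proof uses no factorization formula, chaining, Burkholder inequality or passage from high to low moments.

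\section{Introduction}

This paper gives a short proof of the transportation inequality of S. Shang and R. Wang \cite{SW} for the following equation on the cube $D:=[0,1]^d$:
\begin{equation}\label{SPDE}
\begin{cases}
\partial_t u(t,x)=\Delta u(t,x)+\sigma(u(t,x))\dot F(t,x)+b(u(t,x)), & x\in(0,1)^d,\\
u(t,x)=0, & x\in\partial D,\\
u(0,x)=u_0(x), & x\in D.
\end{cases}
\end{equation}
We fix $T>0$ and put $D_T:=[0,T]\times D$. The initial value $u_0$ lies in the space $E$ of continuous functions on $D$ that vanish on $\partial D$. Both $E$ and the path space $E_T:=C([0,T];E)$ carry the uniform norm $\|\cdot\|_\infty$. The conditions on the coefficients are:
\begin{itemize}
\item[(C1).] $\sigma,b:\rr\to\rr$ are Lipschitz, with constants $L_\sigma$ and $L_b$.
\item[(C2).] $|\sigma|\le K_\sigma$ for a finite constant $K_\sigma$.
\end{itemize}

The noise $F$ is centered and Gaussian, with
\[
\ee[F(\varphi)F(\psi)]=\int_0^\infty\!\!\int_{\rr^d}\!\int_{\rr^d}\varphi(s,x)f(x-y)\psi(s,y)\,dx\,dy\,ds
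\]
for Schwartz functions $\varphi,\psi$. Here $f\ge0$ is continuous away from the origin and is the Fourier transform, with kernel $e^{-2\pi i\xi\cdot x}$, of a non-negative tempered measure $\lambda$. The hypothesis on $\lambda$ is the reinforced Dalang condition:
\begin{itemize}
\item[$(H_\eta)$.] For some $\eta\in[0,1)$, \ $K_\eta:=\int_{\rr^d}(1+|\xi|^2)^{-\eta}\lambda(d\xi)<\infty$.
\end{itemize}
Let $G_t(x,y)$ be the Dirichlet heat kernel of $D$. By a solution of \eqref{SPDE} we mean a continuous adapted field $u$ such that, almost surely for each $(t,x)\in D_T$,
\begin{align}\label{mild}
u(t,x)={}&\int_D G_t(x,y)u_0(y)\,dy+\int_0^t\!\!\int_D G_{t-s}(x,y)b(u(s,y))\,dy\,ds\notag\\
&+\int_0^t\!\!\int_D G_{t-s}(x,y)\sigma(u(s,y))F(ds,dy).
\end{align}

For probability measures $\mu,\nu$ on a separable Banach space, $W_2^2(\nu,\mu)$ is the infimum of $\int\|x-y\|^2\pi(dx,dy)$ over their couplings $\pi$. The relative entropy $H(\nu|\mu)$ equals $\int\log\frac{d\nu}{d\mu}\,d\nu$ when $\nu\ll\mu$, and $+\infty$ otherwise. We write $\mu\in{\bf T_2}(C)$ if
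\[
W_2^2(\nu,\mu)\le 2C\,H(\nu|\mu)\quad\text{for all }\nu .
\]

M. Talagrand \cite{Tal} discovered this inequality for Gaussian measures, and D. Feyel and A. S. \"Ust\"unel \cite{FU} carried it to Wiener space. H. Djellout, A. Guillin and L. Wu \cite{DGW} treated diffusions by a Girsanov coupling, which is used in \cite{SW} and here as well. For heat equations with space-time white noise, the $L^2$ metric was handled in \cite{BH,KS}, and the uniform metric with additive noise in \cite{KS}. S. Shang and T. Zhang \cite{SZ} reached the uniform metric with multiplicative white noise, and F.-Y. Wang and T. Zhang \cite{WZ} allowed random initial values. The result for \eqref{SPDE} is \cite[Theorem 3.1]{SW}.

The difficulty is to bound the \emph{second} moment of the space-time supremum of a stochastic convolution by a second moment of its integrand. In \cite{SW,SZ}, the factorization formula of \cite{DKZ} and Burkholder's inequality first give moments of high order. The order is then lowered by truncating the integrand and integrating tail probabilities, an argument of Lenglart type (compare \cite[Remark 4.2 and Theorem 4.5]{NV}). Young's inequality, a separate a priori bound and Gronwall's lemma finish the proof. The recent paper \cite{ZQ} follows the same route. S. Cox and J. van Winden \cite{CW} obtain supremum bounds for all moments of order at least one, by good-$\lambda$ inequalities and chaining. Closest to our argument is another paper of Shang and Zhang \cite{SZ2}, on invariant measures for white noise in dimension one. It uses a damped kernel, factorization and an $L^p$-valued It\^o inequality to get a second moment bound that can be absorbed. There, however, the supremum in time stays outside the expectation, which is not enough for the path space.

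Our aim is to reach the required bound directly. Let $S_\alpha w$ be the stochastic convolution of a field $w$ with the damped kernel $e^{-\alpha t}G_t$. It\^o's formula bounds the second moment of its $L^p(D_T)$ norm. In the difference $S_\alpha w-S_{2\alpha}w$ the noise cancels: formally,
\[
(\partial_t-\Delta+2\alpha)(S_\alpha w-S_{2\alpha}w)=\alpha S_\alpha w .
\]
So H\"older's inequality bounds the supremum of this difference by that $L^p$ norm. Summing over $\alpha,2\alpha,4\alpha,\dots$ shows that $S_\alpha$ has small norm on the adapted fields in $L^2(\Omega;C(D_T))$ when $\alpha$ is large. Then \eqref{mild} is the fixed point equation of a contraction. This one fact gives existence, continuity and square integrability of the solution, as well as the estimate for the Girsanov coupling.

Several of the ingredients are classical. Damping is a familiar way to make a stochastic convolution small, see \cite{CF}. Exponentially weighted norms and the function $\Upsilon$ of \eqref{Ups} were used for pointwise moments by M. Foondun and D. Khoshnevisan \cite{FK}. Up to its constant, Lemma \ref{lem mart} also follows from the inequalities of Burkholder and Lenglart, and its direct proof adapts the scalar computation in \cite[Proposition 3.3.26]{KaS}. We have not seen the telescoping in the damping parameter used for this purpose before.

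Section 2 proves the moment estimate, and Section 3 the transportation inequality. The Appendix contains the two elementary kernel bounds that are needed.

\section{Stochastic integrals and a moment estimate for the stochastic convolution}

\subsection{Stochastic integrals and damped convolutions}

Let $\HH$ be the Hilbert space generated by the Schwartz functions on $\rr^d$ under
\begin{equation}\label{Hnorm}
\|\varphi\|_\HH^2=\iint\varphi(x)f(x-y)\varphi(y)\,dx\,dy=\int|\widehat\varphi(\xi)|^2\lambda(d\xi).
\end{equation}
It contains the bounded Borel functions supported in $D$, and \eqref{Hnorm} holds for them. The noise defines a cylindrical Wiener process $B$ on $\HH$, and the Walsh integral of a predictable $g\in L^2(\Omega\times[0,T];\HH)$ is the It\^o integral $\int_0^t g(s)\,dB_s$. This is a continuous martingale with quadratic variation $\int_0^t\|g(s)\|_\HH^2ds$; see \cite{Dal} and \cite[Proposition 2.6]{DQ}. In this section $(\FF_t)$ may be any filtration that satisfies the usual conditions and for which $B$ is a cylindrical Wiener process.

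We use the stochastic Fubini theorem in the following form (see \cite[Theorem 4.33]{DPZ}). Suppose that $g_z$ is predictable, depends measurably on $z\in D_T$, and is bounded in $L^2(\Omega\times[0,T];\HH)$. Then $\int_0^Tg_z\,dB$ has a version measurable in $(z,\omega)$, and integration in $z$ against a finite measure commutes with the It\^o integral.

Let $\XX$ be the Banach space of continuous adapted fields $w$ on $D_T$ with
\[
\|w\|_\XX:=\big(\ee\|w\|_\infty^2\big)^{1/2}<\infty,
\]
and let $\|\cdot\|_p$ denote the norm of $L^p(D_T)$. For $\alpha\ge0$ put $G^\alpha_t:=e^{-\alpha t}G_t$ and
\begin{align*}
R_\alpha g(t,x)&:=\int_0^t\!\!\int_D G^\alpha_{t-s}(x,y)g(s,y)\,dy\,ds,\\
S_\alpha w(t,x)&:=\int_0^t G^\alpha_{t-s}(x,\cdot)w(s,\cdot)\,dB_s .
\end{align*}
For $\alpha\ge1$ we have $\alpha+|\xi|^2\ge\alpha^{1-\eta}(1+|\xi|^2)^\eta$, so $(H_\eta)$ gives
\begin{equation}\label{Ups}
\Upsilon(\alpha):=\int_{\rr^d}\frac{\lambda(d\xi)}{\alpha+|\xi|^2}\le K_\eta\,\alpha^{\eta-1}.
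\end{equation}

\subsection{The second moment under the uniform metric}

\begin{lemma}\label{lem mart}
Let $M(z)$, $z\in D_T$, be continuous martingales starting from $0$, with $M_T(z)$ measurable in $(z,\omega)$. Let $A$ be a continuous adapted non-decreasing process such that, for each $z$, almost surely $\langle M(z)\rangle\le A$ on $[0,T]$. Then for $2\le p<\infty$,
\[
\ee\|M_T\|_p^2\le(p-1)\,T^{2/p}\,\ee A_T .
\]
\end{lemma}

\begin{proof}
First take finitely many of the martingales, $M_i=M(z_i)$ for $i\le n$. For $q:=p/2$ and $\varepsilon>0$, set
\[
X_i:=\varepsilon+M_i^2+(p-1)\big(A-\langle M_i\rangle\big),\qquad V:=\frac1n\sum_{i=1}^nX_i^q .
\]
Then $X_i\ge\varepsilon+M_i^2$, and It\^o's formula gives
\[
d(X_i^q)=qX_i^{q-1}\big(2M_i\,dM_i+(p-1)\,dA\big)-q(p-2)X_i^{q-2}(X_i-M_i^2)\,d\langle M_i\rangle .
\]
The last term is non-increasing. Moreover $v\mapsto v^{1/q}$ is concave, and $\frac1n\sum_iX_i^{q-1}\le V^{1-1/q}$ by Jensen's inequality. A second use of It\^o's formula therefore yields
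\[
d(V^{1/q})\le\tfrac1qV^{1/q-1}\,dV\le dN+(p-1)\,dA,
\]
where $N$ is a continuous local martingale with $N_0=0$. Since $V_0^{1/q}=\varepsilon+(p-1)A_0$, we get $0\le V^{1/q}\le\varepsilon+(p-1)A+N$. Localizing $N$, applying Fatou's lemma and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{finite}
\ee\Big(\frac1n\sum_{i=1}^n|M_T(z_i)|^p\Big)^{2/p}\le(p-1)\,\ee A_T .
\end{equation}

Now sample $z_1,z_2,\dots$ independently and uniformly from $D_T$, on a separate probability space. By the strong law of large numbers for non-negative variables and Fubini's theorem, there is a fixed sequence $(z_i)$ for which the average in \eqref{finite} tends to $T^{-1}\|M_T\|_p^p$, $\pp$-a.s. Fatou's lemma finishes the proof.
\end{proof}

\begin{proposition}\label{prop sup}
Assume $(H_\eta)$ and let $\delta:=(1-\eta)/4$. For $\alpha\ge1$ and $w\in\XX$, the field $S_\alpha w$ has a version with paths in $E_T$, and
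\begin{equation}\label{sup}
\|S_\alpha w\|_\XX\le C_0\,\alpha^{-\delta}\|w\|_\XX ,
\end{equation}
where $C_0$ depends only on $T,d,\eta,K_\eta$.
\end{proposition}

\begin{proof}
Let $d+1\le p<\infty$. The variable $S_\alpha w(t,x)$ is the terminal value of the martingale
\[
M_r(t,x):=\int_0^{r\wedge t}G^\alpha_{t-s}(x,\cdot)w(s,\cdot)\,dB_s,\qquad r\in[0,T].
\]
By \eqref{A1}, $\langle M(t,x)\rangle_r\le A_r:=\Upsilon(\alpha)\sup_{[0,r]\times D}w^2$. Hence It\^o's isometry and Lemma \ref{lem mart} give
\begin{equation}\label{Lp}
\ee|S_\alpha w(t,x)|^2\le\Upsilon(\alpha)\|w\|_\XX^2,\qquad
\ee\|S_\alpha w\|_p^2\le p\,T^{2/p}\,\Upsilon(\alpha)\|w\|_\XX^2 .
\end{equation}

Let $\gamma>\alpha$. The semigroup property of $G$ and the equality
\[
(\gamma-\alpha)\int_r^te^{-\gamma(t-s)}e^{-\alpha(s-r)}\,ds=e^{-\alpha(t-r)}-e^{-\gamma(t-r)}
\]
give, by the stochastic Fubini theorem for the finite measure $G^\gamma_{t-s}(x,y)\,dy\,ds$, the resolvent identity
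\begin{equation}\label{res}
S_\alpha w(t,x)-S_\gamma w(t,x)=(\gamma-\alpha)R_\gamma(S_\alpha w)(t,x)\quad\text{a.s.}
\end{equation}
Call the right-hand side $Y_{\alpha,\gamma}(t,x)$. It is adapted by \eqref{res}. By \eqref{A2} and \eqref{Lp}, it has paths in $E_T$ and
\begin{equation}\label{step}
\|Y_{\alpha,\gamma}\|_\XX\le2\,T^{1/p}\,\gamma^{\frac{d+2}{2p}}\sqrt{p\,\Upsilon(\alpha)}\;\|w\|_\XX .
\end{equation}

Choose $p:=(d+2)/(2\delta)$ and $\alpha_n:=2^n\alpha$. By \eqref{Ups} and \eqref{step},
\[
\|Y_{\alpha_n,\alpha_{n+1}}\|_\XX\le4\,T^{1/p}\sqrt{pK_\eta}\;\alpha_n^{-\delta}\,\|w\|_\XX ,
\]
so the series $\sum_{n\ge0}Y_{\alpha_n,\alpha_{n+1}}$ converges in $\XX$. At each $(t,x)$ its partial sums equal $S_\alpha w-S_{\alpha_n}w$, and $S_{\alpha_n}w(t,x)\to0$ in $L^2(\Omega)$ by \eqref{Lp}. The sum is thus a version of $S_\alpha w$, and \eqref{sup} holds with $C_0=4T^{1/p}\sqrt{pK_\eta}/(1-2^{-\delta})$.
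\end{proof}

\section{Transportation inequality}

\subsection{The main results}

With $C_0$ and $\delta$ from Proposition \ref{prop sup}, fix $\beta\ge1$ so large that
\begin{equation}\label{beta}
L_b\,\beta^{-1}+C_0L_\sigma\,\beta^{-\delta}\le\tfrac12 .
\end{equation}
Let $P^{u_0}$ be the law on $E_T$ of the solution of \eqref{SPDE}. Existence and uniqueness are part of Lemma \ref{lem fix} below. The following is \cite[Theorem 3.1]{SW}.

\begin{theorem}\label{thm}
Assume (C1), (C2) and $(H_\eta)$. For every $u_0\in E$ we have $P^{u_0}\in{\bf T_2}(C)$ on $(E_T,\|\cdot\|_\infty)$, with
\[
C=4K_\sigma^2\,\Upsilon(\beta)\,e^{2\beta T}.
\]
\end{theorem}

If the initial value is independent of the noise and has law $\mu$, the solution has law $P^\mu:=\int P^\phi\mu(d\phi)$. We also recover the corollary stated in \cite{SW}, whose white noise version is due to \cite{WZ}.

\begin{cor}\label{cor}
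Assume (C1), (C2) and $(H_\eta)$, and let $\mu$ be a probability measure on $E$. If $\mu\in{\bf T_2}(c)$, then $P^\mu\in{\bf T_2}(C+4ce^{2\beta T})$. If $P^\mu\in{\bf T_2}(c)$, then $\mu\in{\bf T_2}(c)$.
\end{cor}

\subsection{The proof of Theorem \ref{thm}}

Put $e_\beta(t):=e^{-\beta t}$, and give $\XX$ the equivalent norm $\|w\|_{\XX,\beta}:=\|e_\beta w\|_\XX$. Equation \eqref{mild} reads $u=\Psi u$, where
\[
\Psi w:=U+R_0\,b(w)+S_0\,\sigma(w),\qquad U(t,x):=\int_DG_t(x,y)u_0(y)\,dy .
\]

\begin{lemma}\label{lem fix}
Assume (C1), (C2) and $(H_\eta)$. Equation \eqref{SPDE} has a unique solution $u$. It belongs to $\XX$, its paths lie in $E_T$, and its law does not depend on the filtered probability space. Moreover,
\begin{equation}\label{stab}
\|w-u\|_{\XX,\beta}\le2\,\|w-\Psi w\|_{\XX,\beta}\qquad\text{for all }w\in\XX .
\end{equation}
\end{lemma}

\begin{proof}
We have $e_\beta R_0g=R_\beta(e_\beta g)$ and $e_\beta S_0g=S_\beta(e_\beta g)$. So by Proposition \ref{prop sup}, Lemma \ref{lem kernel} and \eqref{beta}, $\Psi$ maps $\XX$ to fields in $\XX$ with paths in $E_T$, and
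\[
\|\Psi w-\Psi w'\|_{\XX,\beta}\le\tfrac12\|w-w'\|_{\XX,\beta}.
\]
Thus $\Psi$ has a unique fixed point $u\in\XX$. Writing $w-u=(w-\Psi w)+(\Psi w-\Psi u)$ gives \eqref{stab}.

Any solution $u'$ lies in $\XX$, and hence equals $u$. Indeed, $\sigma(u')\in\XX$ by (C2), and \eqref{mild} together with $L_b/\beta\le\frac12$ gives the pathwise bound
\[
\tfrac12\|e_\beta u'\|_\infty\le\|u_0\|_\infty+|b(0)|+\|S_0\sigma(u')\|_\infty .
\]

Finally, each value of $\Psi w$ is obtained from $(B,w)$ by limits in probability of Riemann sums. By induction, the law of $(B,\Psi^n0)$ is the same on every filtered probability space. Hence so is the law of $u=\lim_n\Psi^n0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Write $P:=P^{u_0}$, and let $Q=\rho P$ be a probability measure with $H(Q|P)<\infty$. We may assume that $\rho$ lies between two positive constants. Indeed, let $Q_n$ be the probability measure proportional to $\big((\rho\wedge n)\vee n^{-1}\big)P$. By dominated convergence, $Q_n\to Q$ in total variation and $H(Q_n|P)\to H(Q|P)$, while $W_2$ is lower semicontinuous under weak convergence \cite[Remark 6.12]{V}. By Lemma \ref{lem fix}, we may also assume that $(\FF_t)$ is the augmented filtration of $B$.

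We use the coupling of \cite{DGW}. Under $\qq:=\rho(u)\pp$, the field $u$ has law $Q$. The $\pp$-martingale $Z_t:=\ee[\rho(u)|\FF_t]$ lies between two positive constants. Every square integrable martingale in the filtration of $B$ is a constant plus an It\^o integral \cite[Theorem 2.3]{BD}. Hence $dZ=Zh\,dB$ for a predictable $h\in L^2(\Omega\times[0,T];\HH)$. By Girsanov's theorem \cite[Theorem 10.14]{DPZ},
\[
\widetilde B_t:=B_t-\int_0^th(s)\,ds
\]
is a cylindrical $(\FF_t)$-Wiener process under $\qq$. It\^o's formula for $Z\log Z$ gives
\begin{align}\label{ent}
H(Q|P)=\ee[Z_T\log Z_T]&=\frac12\,\ee\int_0^TZ_s\|h(s)\|_\HH^2\,ds\notag\\
&=\frac12\,\ee^\qq\int_0^T\|h(s)\|_\HH^2\,ds .
\end{align}

From now on $\XX$ and its norms refer to $\qq$. Since $\rho$ is bounded, $u$ still belongs to $\XX$. Let $\widetilde\Psi$ be the map $\Psi$ with $\widetilde B$ in place of $B$, and let $v$ be its fixed point. By Lemma \ref{lem fix}, $v$ has law $P$ under $\qq$. Since $u=\Psi u$, for each $(t,x)$ we have almost surely
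\[
(u-\widetilde\Psi u)(t,x)=\int_0^t\big\langle G_{t-s}(x,\cdot)\sigma(u(s,\cdot)),h(s)\big\rangle_\HH\,ds .
\]
The Cauchy--Schwarz inequality, (C2) and \eqref{A1} with $g=e_\beta\sigma(u)$ give
\[
e^{-2\beta t}\,|(u-\widetilde\Psi u)(t,x)|^2\le K_\sigma^2\,\Upsilon(\beta)\int_0^T\|h(s)\|_\HH^2\,ds .
\]
The left-hand side is continuous, so almost surely this holds for all $(t,x)$ at once. By \eqref{stab} for $\widetilde\Psi$ and by \eqref{ent},
\begin{align*}
W_2^2(Q,P)\le e^{2\beta T}\|u-v\|_{\XX,\beta}^2
&\le4e^{2\beta T}\|u-\widetilde\Psi u\|_{\XX,\beta}^2\\
&\le8K_\sigma^2\,\Upsilon(\beta)\,e^{2\beta T}H(Q|P).\qedhere
\end{align*}
\end{proof}

\begin{rem}
The argument also works, with a different $\beta$, if (C1) and (C2) are kept and $(H_\eta)$ is replaced by
\[
\int_{\rr^d}\frac{\log^\theta(e+|\xi|^2)}{1+|\xi|^2}\,\lambda(d\xi)<\infty\quad\text{for some }\theta>1 .
\]
Since $r^{-1}\log^\theta r$ decreases for $r\ge e^\theta$, there is then a constant $K$ with $\Upsilon(\alpha)\le K(\log\alpha)^{-\theta}$ for $\alpha\ge e^\theta$. In \eqref{step} take $\gamma=\alpha^2$ and $p=(d+2)\log\alpha$, so that $\gamma^{(d+2)/(2p)}=e$. Summing along $\alpha_n=\alpha^{2^n}$ gives \eqref{sup} for $\alpha\ge e^\theta$, with a constant multiple of $(\log\alpha)^{(1-\theta)/2}$ in place of $C_0\alpha^{-\delta}$. Section 3 needs only that this factor tends to $0$ and that $\Upsilon(\beta)<\infty$.
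\end{rem}

\subsection{The proof of Corollary \ref{cor}}

The maps $\Psi$ for two initial values $\phi,\psi\in E$ differ by at most $\|\phi-\psi\|_\infty$. So \eqref{stab} gives
\[
W_2(P^\phi,P^\psi)\le2e^{\beta T}\|\phi-\psi\|_\infty .
\]
Suppose that $\mu\in{\bf T_2}(c)$ and $H(Q|P^\mu)<\infty$. Disintegrate $Q=\int Q^\phi\nu(d\phi)$ according to the value at time $0$. The chain rule for entropy reads
\[
H(Q|P^\mu)=H(\nu|\mu)+J,\qquad J:=\int H(Q^\phi|P^\phi)\,\nu(d\phi).
\]
Since $W_2^2$ is jointly convex under mixtures \cite[Theorem 4.8]{V}, we have $W_2^2(Q,P^\nu)\le2CJ$ by Theorem \ref{thm}, and
\[
W_2^2(P^\nu,P^\mu)\le4e^{2\beta T}W_2^2(\nu,\mu)\le8c\,e^{2\beta T}H(\nu|\mu).
\]
The triangle and Cauchy--Schwarz inequalities now give the first assertion. The second follows from $W_2(\nu,\mu)\le W_2(P^\nu,P^\mu)$ and $H(P^\nu|P^\mu)=H(\nu|\mu)$. \qed

\section{Appendix}

We use these standard properties of the Dirichlet kernel. It is continuous on $(0,\infty)\times D\times D$, it vanishes for $x\in\partial D$, and it defines a strongly continuous contraction semigroup on $E$. It also satisfies
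\begin{equation}\label{Gauss}
0\le G_t(x,y)\le\Phi_t(x-y):=(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)} .
\end{equation}
In particular, $G_t\le t^{-d/2}$ and $\int_DG_t(x,y)\,dy\le1$.

\begin{lemma}\label{lem kernel}
Let $\alpha\ge1$. If $g$ is a bounded Borel function on $D_T$, then $\alpha\|R_\alpha g\|_\infty\le\|g\|_\infty$, and for $0\le r\le t\le T$ and $x\in D$,
\begin{equation}\label{A1}
\int_0^r\|G^\alpha_{t-s}(x,\cdot)g(s,\cdot)\|_\HH^2\,ds\le\Upsilon(\alpha)\sup_{[0,r]\times D}g^2 .
\end{equation}
If $d+1\le p<\infty$ and $g\in L^p(D_T)$, then
\begin{equation}\label{A2}
R_\alpha g\in E_T\qquad\text{and}\qquad\alpha\|R_\alpha g\|_\infty\le2\,\alpha^{\frac{d+2}{2p}}\|g\|_p .
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\int_DG_t(x,y)\,dy\le1$. Since $f\ge0$, \eqref{Hnorm} and \eqref{Gauss} bound the left-hand side of \eqref{A1} by $\sup_{[0,r]\times D}g^2$ times
\[
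\int_0^\infty e^{-2\alpha s}\|\Phi_s\|_\HH^2\,ds=\int_{\rr^d}\frac{\lambda(d\xi)}{2\alpha+8\pi^2|\xi|^2}\le\Upsilon(\alpha).
\]

For \eqref{A2}, let $p':=\frac p{p-1}$ and $a:=\frac d{2(p-1)}\le\frac12$. Then $\int_DG_s(x,y)^{p'}dy\le s^{-a}$, so
\[
\int_0^\infty\!\!\int_DG_s^\alpha(x,y)^{p'}\,dy\,ds\le\int_0^\infty e^{-\alpha s}s^{-a}\,ds=\Gamma(1-a)\,\alpha^{a-1}\le2\alpha^{a-1}.
\]
As $\frac{1-a}{p'}=1-\frac{d+2}{2p}$, H\"older's inequality gives the bound in \eqref{A2}.

Finally, multiply the kernel of $R_\alpha$ by $1\wedge(n(t-s)-1)^+$. The new kernel is continuous on $D_T\times D_T$ and vanishes for $x\in\partial D$, so it maps $g$ into $E_T$. By the same use of H\"older's inequality, the resulting functions converge uniformly to $R_\alpha g$ as $n\to\infty$. Hence $R_\alpha g\in E_T$.
\end{proof}

\end{document}
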